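# On Single-Index Coefficient Models With a Nonparametric Threshold Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the single-index coefficient model when the threshold variable is an unknown function, of Hölder order $s$, of $q$ covariates. One regressor is assumed to carry an independent innovation, and its coefficient serves as the scale of the threshold variable. The regression errors are independent of the regressors. Innovations and errors have unknown sub-Gaussian laws with bounded densities, and the data are geometrically mixing with a nondegenerate design. Autoregressions with delay at least two fit this framework. If the other coefficient functions lie in a known finite-dimensional space of smooth functions, we obtain a root-$n$ consistent, asymptotically normal estimator for every $q$ and every $s>0$. If they have Hölder order $\beta>1$ with $\beta\ge s$, we obtain the uniform rate $(\log n/n)^{\min\{\beta/(2\beta+1),\,\beta s/(2s+q)\}}$. For $s\ge1$ this exponent is optimal, already for Gaussian autoregressions, so the one-dimensional rate is attainable exactly when $q\le s(2\beta-1)$. Independence matters: if the errors only have conditional mean zero and $s\ge1$, no estimator beats $n^{-4s/(4s+q)}$, even for a two-parameter family.

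KEY WORDS: Curse of dimensionality; Functional-coefficient autoregression; Generated covariate; Higher-order orthogonality; Minimax rate; Strong mixing.

## 1. INTRODUCTION

Xia and Li (1999) introduced the single-index coefficient model

$$y=\phi_0(g(\theta,Z))+\phi_1(g(\theta,Z))x_1+\cdots+\phi_p(g(\theta,Z))x_p+\varepsilon ,\tag{1}$$

in which $Z\in\mathbb R^q$, the $\phi_i$ are unknown, and $g$ is specified up to a finite-dimensional $\theta$. The model lets the data choose the threshold variable $g(\theta,Z)$, while the coefficient functions remain estimable at a one-dimensional rate. Fan, Yao, and Cai (2003) and Lu, Tjøstheim, and Yao (2007) developed the case of a linear index further.

These results require the form of the threshold variable to be known. In this article we ask whether the coefficient functions can escape the curse of dimensionality when $g$ is an arbitrary smooth function of $q$ variables.

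An unrestricted $g$ is determined only up to a one-to-one transformation. The object that can be learned is the curve traced by the coefficient vector, that is, the set of regimes. We suppose that one coefficient is a one-to-one function of the threshold variable, and we use it as the scale. This gives

$$y_t=U_tx_t+\Phi(U_t)^TX_t+\varepsilon_t,\qquad U_t=g(Z_t),\qquad x_t=M(S_t)+e_t .\tag{2}$$

Here $S_t\in\mathbb R^d$ is observed, $Z_t$ consists of $q$ of its coordinates, $X_t\in\mathbb R^p$ is a known function of $S_t$, and $x_t$ is a scalar regressor with innovation $e_t$. The functions $\Phi$, $g$, $M$ and the laws of $e_t$ and $\varepsilon_t$ are unknown. The target is $\Phi$.

The leading example is the functional-coefficient autoregression of Chen and Tsay (1993) with an unknown threshold variable,

$$y_t=U_ty_{t-1}+\phi_0(U_t)+\sum_{j=2}^p\phi_j(U_t)y_{t-j}+\varepsilon_t,\qquad U_t=g(y_{t-2},\ldots,y_{t-q-1}).\tag{3}$$

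It has the form (2) with $x_t=y_{t-1}$, $e_t=\varepsilon_{t-1}$, $S_t=(y_{t-2},\ldots,y_{t-d-1})$ and $d=\max(p,q+1)$. The delay is at least two, as in the threshold models for the lynx and sunspot series in Tong (1990).

The closest earlier work concerns regression on an estimated covariate. Mammen, Rothe, and Schienle (2012) expanded the plug-in smoother, which inherits the first-stage bias at first order. Wu, Bonvini, Kennedy, Brand, and Xie (2026) studied debiased versions and left minimax lower bounds open. Horowitz and Mammen (2007) obtained one-dimensional rates by imposing an additive structure on the index. These approaches rest on conditional mean restrictions. For an unstructured $g$, such restrictions cannot remove the curse: Proposition 1 below shows that they leave an error of order $n^{-4s/(4s+q)}$, however simple $\Phi$ is.

We show that this barrier disappears under the usual time series assumption of independent errors.

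* If $\Phi$ lies in a known finite-dimensional space of smooth functions, it can be estimated at rate $n^{-1/2}$, with a normal limit, in every dimension. Preliminary estimates of $g$ and $M$ need only converge uniformly at some polynomial rate, however slow.
* If $\Phi$ has Hölder order $\beta>1$, a uniform error $\delta_n$ in the preliminary estimate of $g$ costs only $\delta_n^\beta$. The one-dimensional rate is therefore attained when $s\le\beta$ and $q\le s(2\beta-1)$.
* For $1\le s\le\beta$ this boundary, and the exponent beyond it, are optimal in the autoregression (3) with Gaussian errors.

The method has a geometric explanation. For fixed $X$, each regime $u$ defines a line $x\mapsto ux+\Phi(u)^TX$. Neighboring lines cross at $x=-\Phi'(u)^TX$, and there an error in $U$ has no first-order effect. Given the past, the residual of $x_t$ has a fixed law up to a small shift, so evaluation at the crossing point can be imitated, to any order, by a polynomial weight. Higher powers of the error in $U$ are then removed with higher powers of the regression residual. They can be separated from the moments of $\varepsilon$ because they come multiplied by powers of $x+\Phi'(U)^TX$.

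Estimating functions that are orthogonal to high order go back at least to Waterman and Lindsay (1996). Bonhomme, Jochmans, and Weidner (2024) constructed them for a specified likelihood under a rank condition. Mackey, Syrgkanis, and Zadik (2018) and Jin, Mackey, and Syrgkanis (2025) constructed them in the partially linear model, from residual moments or cumulants, when $e_t$ is not Gaussian. They also proved that Gaussian $e_t$ is an obstruction in that model. Here both error laws are unknown, and the required rank condition is proved for every sub-Gaussian law with a density, including the Gaussian. Correcting powers of a noisy variable by polynomials is a classical errors-in-variables device (Chan and Mak 1985).

Section 2 gives the estimator and the results. Section 3 works out some examples, and Section 4 concludes. All proofs are in the Appendix.

## 2. METHOD OF ESTIMATION AND MAIN RESULTS

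We observe $(S_t,x_t,y_t)$, $t=1,\ldots,n$, from (2). Let $\mathcal A=[-1,1]^d$, and fix a constant $B$ and a compact interval $\mathcal U$. A function has *order* $s$ if its derivatives up to order $\lceil s\rceil-1$ are bounded by $B$, and the highest ones are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $B$. We use the following conditions.

**(C1)** There is a filtration $\{\mathcal F_t\}$ such that $S_t$, $x_t$ and $y_t$ are measurable with respect to $\mathcal F_{t-2}$, $\mathcal F_{t-1}$ and $\mathcal F_t$, respectively. The variable $e_t$ is independent of $\mathcal F_{t-2}$, and $\varepsilon_t$ is independent of $\mathcal F_{t-1}$. Both have mean zero and densities bounded by $B$, and $E\exp(e_t^2/B^2)\le2$, $E\exp(\varepsilon_t^2/B^2)\le2$.

**(C2)** The process $\{(S_t,x_t,y_t)\}$ is strictly stationary, and its strong mixing coefficients satisfy $\alpha(l)\le B\exp(-l/B)$.

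**(C3)** On $\mathcal A$, the density of $S_t$ lies between $1/B$ and $B$, $g$ takes values in $\mathcal U$, and $|M|$ and $|X_t|$ are at most $B$.

**(C4)** The function $g$ has order $s>0$ on $[-1,1]^q$, and $M$ has order $\min(s,1)$ on $\mathcal A$.

For the coefficient functions we assume one of the next two conditions.

**(C5)** $\Phi(u)=\Psi(u)\theta_0$ with $|\theta_0|\le B$, where $\Psi$ is a known matrix of infinitely differentiable functions on $\mathcal U$. With $V_t=\Psi(U_t)^TX_t$, the eigenvalues of $\Gamma=E(V_tV_t^T;\,S_t\in\mathcal A)$ are at least $1/B$.

**(C6)** $\Phi$ has order $\beta>1$ on $\mathcal U$. There is an interval $J\subset\mathcal U$ such that, for every interval $I\subset J$, we have $\Pr(S_t\in\mathcal A,\,U_t\in I)\le B|I|$, and the eigenvalues of $E(X_tX_t^T;\,S_t\in\mathcal A,\,U_t\in I)$ are at least $|I|/B$.

In (3), the filtration is the natural one, and the smoothness of $M$ follows from that of $g$ and $\Phi$. For an independent sample in which $S_t$, $e_t$ and $\varepsilon_t$ are mutually independent, take $\mathcal F_t=\sigma(S_{i+2},e_{i+1},\varepsilon_i:i\le t)$. The design density need not be known or smooth. The eigenvalue bound in (C6) corresponds to the nonsingularity condition of Xia and Li (1999).

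The estimator is built in three steps.

*Step 1: preliminary estimates.* From the observations with $t\le n/2$, compute any estimates $\hat g$ and $\hat M$, with values in $\mathcal U$ and $[-B,B]$. We require that, with probability tending to one,

$$\sup_{[-1,1]^q}|\hat g-g|\le\delta_n\le n^{-\tau},\qquad \sup_{\mathcal A}|\hat M-M|\le n^{-\tau},\tag{4}$$

for a deterministic $\delta_n$ and some $\tau\in(0,1/2)$. Lemma A.5 provides such estimates under (C4).

Let $m$ be the number of integers in $[n/2+2,n]$, and let $\mathcal T$ be the set of those with $S_t\in\mathcal A$. For $t\in\mathcal T$, put $\hat U_t=\hat g(Z_t)$ and $\hat e_t=x_t-\hat M(S_t)$. For a polynomial $b$, define

$$\lambda_0(b)=Eb(e_t),\qquad \hat\lambda(b)=|\mathcal T|^{-1}\sum_{t\in\mathcal T}b(\hat e_t).$$

*Step 2: estimating functions.* Fix an integer $K\ge2$ with $(K+1)\tau>1/2$, and a degree $L$. For $\gamma\in\mathbb R^K$, let

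$$W(\eta,x)=\eta x+\sum_{l=1}^K\gamma_l\eta^l .$$

Given $\gamma$, a linear functional $\lambda$ on polynomials, and $j\le K$, we construct polynomials $b_{jk}(x)=b_{jk}(x;\gamma,\lambda)$, $k=1,\ldots,K$, of degree at most $L$. Let $Q_{jk}(x)$ be the coefficient of $\eta^k$ in $\sum_{l=1}^Kb_{jl}(x)W(\eta,x)^l$. We require

$$\lambda(b_{jk})=1(j=k),\qquad \lambda\big(Q_{jk}^{(i)}\big)=0,\quad i=0,\ldots,K,\tag{5}$$

where the superscript denotes the $i$th derivative. Note that

$$Q_{jk}(x)=(x+\gamma_1)^kb_{jk}(x)+\text{terms involving only }b_{j1},\ldots,b_{j,k-1}.\tag{6}$$

So, for $k=1,\ldots,K$ in turn, (5) is a system of $K+2$ linear equations in the coefficients of $b_{jk}$. We take its Moore–Penrose solution. By Lemma A.1, this is an exact solution for $\lambda$ near $\lambda_0$ when $L\ge L_0$. The constant $L_0$ depends only on $K$ and the fixed quantities in the conditions. From now on $L\ge L_0$ is fixed.

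Let $\nu=(\nu_2,\ldots,\nu_K)$ be a candidate for the vector $\nu_0$ of cumulants of $\varepsilon_t$. It ranges over a fixed ball $\mathcal N$ that contains the unit neighborhood of every $\nu_0$ allowed by (C1). Define polynomials $H_k$ by

$$\sum_{k\ge0}H_k(w;\nu)\frac{z^k}{k!}=\exp\Big(wz-\sum_{i=2}^K\nu_i\frac{z^i}{i!}\Big).$$

For a smooth candidate $P$ for $\Phi$, put $R_t=y_t-\hat U_tx_t-P(\hat U_t)^TX_t$, and define $\gamma_t\in\mathbb R^K$ by

$$\gamma_{t1}=\hat M(S_t)+P'(\hat U_t)^TX_t,\qquad \gamma_{tl}=P^{(l)}(\hat U_t)^TX_t/l!\quad(l\ge2).$$

The estimating functions are

$$\rho_{tj}(P,\nu)=\sum_{k=1}^Kb_{jk}(\hat e_t;\gamma_t,\hat\lambda)\,H_k(R_t;\nu),\qquad j=1,\ldots,K.\tag{7}$$

*Step 3: the estimator.* For candidates $P=\Psi\theta$ with $\theta\in\Theta$, and weights $w_t$, put $\hat V_t=\Psi(\hat U_t)^TX_t$ and

$$F(\theta,\nu)=\sum_{t\in\mathcal T}w_t\big(\hat V_t^T\rho_{t1},\ \rho_{t2},\ldots,\rho_{tK}\big)^T .\tag{8}$$

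Let $(\hat\theta,\hat\nu)$ minimize $|F|$ over $\Theta\times\mathcal N$. A minimizer exists with probability tending to one, and the estimate is set to zero otherwise.

Under (C5), we use the given $\Psi$, with $w_t=1$ and $\Theta=\{|\theta|\le B+1\}$. Under (C6), we estimate $\Phi(u)$ from the local candidates and weights

$$\Psi(v)\theta=\sum_{i=0}^{\lceil\beta\rceil-1}\theta^{[i]}\Big(\frac{v-u}{h}\Big)^i,\quad |\theta^{[i]}|\le Bh^i,\qquad w_t=\Big(1-\frac{|\hat U_t-u|}{h}\Big)_+ ,$$

where $\theta^{[i]}\in\mathbb R^p$, and we set $\hat\Phi(u)=\hat\theta^{[0]}$.

In the statements below, "uniformly" refers to all models that satisfy the conditions with the same constants, with (4) holding uniformly over them. Let $\gamma_t^0$ be $\gamma_t$ evaluated at the true $g$, $M$ and $\Phi$. Define

$$\rho^0_{tj}=\sum_{k=1}^Kb_{jk}(e_t;\gamma_t^0,\lambda_0)H_k(\varepsilon_t;\nu_0),\qquad \Omega=E\{V_tV_t^T(\rho^0_{t1})^2;\,S_t\in\mathcal A\}.$$

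**Theorem 1.** *Suppose that (C1)–(C3), (C5) and (4) hold. Then $\hat\theta-\theta_0=O_p(n^{-1/2})$ uniformly. For each fixed model, $\Omega$ is positive definite and*

$$\sqrt m\,(\hat\theta-\theta_0)\xrightarrow{D}N(0,\Gamma^{-1}\Omega\Gamma^{-1}).$$

*The matrices $m^{-1}\sum_{\mathcal T}\hat V_t\hat V_t^T$ and $m^{-1}\sum_{\mathcal T}\hat V_t\hat V_t^T\rho_{t1}(\Psi\hat\theta,\hat\nu)^2$ are consistent for $\Gamma$ and $\Omega$.*

**Theorem 2.** *Suppose that (C1)–(C3), (C6) and (4) hold, and let $J_0$ be a compact interval in the interior of $J$. There are constants $C_1$ and $C$ such that, if $h\to0$ and $h\ge\max(C_1\delta_n,n^{-1/2})$, then with probability tending to one uniformly,*

$$\sup_{u\in J_0}|\hat\Phi(u)-\Phi(u)|\le C\Big\{h^\beta+\Big(\frac{\log n}{nh}\Big)^{1/2}\Big\}.$$

These two theorems use $\hat g$ and $\hat M$ only through (4). For Hölder threshold variables they give the following.

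**Corollary 1.** *Suppose that (C1)–(C4) hold, and use the preliminary estimates of Lemma A.5.*

*(a) Under (C5), the conclusions of Theorem 1 hold for every $q$ and every $s>0$.*

*(b) Under (C6) with $s\le\beta$, take $h=\max\{C_1\delta_n,(\log n/n)^{1/(2\beta+1)}\}$. Then, uniformly,*

$$\sup_{u\in J_0}|\hat\Phi(u)-\Phi(u)|=O_p\Big\{\Big(\frac{\log n}{n}\Big)^{\beta/(2\beta+1)}+\Big(\frac{\log n}{n}\Big)^{\beta s/(2s+q)}\Big\}.\tag{9}$$

For the lower bounds, take $X_t=1$, $\mathcal U=[-1,1]$, $J=[-1/4,1/4]$ and $J_0=[-1/8,1/8]$. Let $B$ be sufficiently large, depending on $q$, $s$ and $\beta$.

**Theorem 3.** *Let $s\ge1$ and $\beta>1$. Let $\mathcal P$ be the class of stationary autoregressions (3), with $p=1$ and standard normal errors, that satisfy (C1)–(C4) and (C6). For some $c>0$,*

$$\liminf_{n\to\infty}\ \inf_{\tilde\Phi}\ \sup_{\mathcal P}\ \Pr\Big[\sup_{J_0}|\tilde\Phi-\Phi|\ge c\Big\{\Big(\frac{\log n}{n}\Big)^{\beta/(2\beta+1)}+\frac{n^{-\beta s/(2s+q)}}{(\log n)^{3\beta}}\Big\}\Big]\ge\frac14,$$

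*where the infimum is over all estimators. The first term remains a lower bound when $g$ is known.*

Suppose that $1\le s\le\beta$. If $q\le s(2\beta-1)$, the minimax rate in $\mathcal P$ is exactly the rate for a known threshold variable. Otherwise it is slower by a power of $n$, and (9) is optimal up to a logarithmic factor.

Finally, the independence of $\varepsilon_t$ cannot be weakened to a conditional mean restriction. The next bound adapts the classical argument for quadratic functionals (Birgé and Massart 1995; Robins, Tchetgen Tchetgen, Li, and van der Vaart 2009).

**Proposition 1.** *Let $s\ge1$ and $\Phi(u)=\theta_1+\theta_2u^2$. Consider independent observations satisfying (C1)–(C6), with one change: the law of $\varepsilon_t$ may depend on $(S_t,x_t)$, and its mean, density and tail conditions hold conditionally. There is $c>0$ such that, for large $n$, every estimator of $\Phi(0)$ errs by at least $cn^{-4s/(4s+q)}$ with probability at least $1/4$ in some such model.*

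## 3. EXAMPLES AND APPLICATIONS

The examples in this section are analytical. No numerical study is reported.

*Example 1.* In the smooth transition model of Chan and Tong (1986) and the exponential autoregression of Haggan and Ozaki (1981), the coefficient vector has the form $a+G\,a'$, with $G$ a specified function of one lag. Let $G$ instead be an unknown Hölder function of $(y_{t-2},\ldots,y_{t-q-1})$. If the component of $a'$ that multiplies $y_{t-1}$ is nonzero, the model is (3) with $\Phi$ affine. Under (C1)–(C5), the line containing the regimes is then estimable at rate $n^{-1/2}$, with neither the transition function nor the transition variable specified.

In this case $\gamma_l=0$ for $l\ge2$, and $\rho_{t1}=b_{11}(\hat e_t)R_t$. For standard normal $e_t$ and $\lambda=\lambda_0$, one solution of (5) is

$$b_{11}(x)=\sum_{i=0}^{K+1}\frac{\mathrm{He}_i(x)\,\mathrm{He}_i(-\gamma_1)}{i!},$$

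where $\mathrm{He}_i$ is the Hermite polynomial. Indeed, $E\{b_{11}(e_t)f(e_t)\}=f(-\gamma_1)$ for polynomials $f$ of degree at most $K+1$. Gaussian integration by parts then gives

$$\lambda_0\big(Q_{11}^{(i)}\big)=E\{\mathrm{He}_i(e_t)(e_t+\gamma_1)b_{11}(e_t)\}=0,\qquad i\le K.$$

This is the evaluation at the crossing point described in Section 1.

*Example 2.* Let $x$ be a dose whose mean depends on covariates $Z$, and let $y=g(Z)x+\phi(g(Z))+\varepsilon$. The function $\phi$ relates the baseline response to the individual effect $g(Z)$. Theorem 1 applies with Gaussian doses and arbitrarily slow polynomial first-stage rates.

In the partially linear model with Gaussian doses, by contrast, Jin et al. (2025) showed that the product of the first-stage errors is unavoidable for structure-agnostic estimators, up to logarithms. There the effect is constant, so the regime lines are parallel and have no crossing point.

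*Example 3.* Table 1 lists some exponents $r$ of rates $n^{-r}$, ignoring logarithms. In the last three rows, our estimator is faster than any estimator can be under conditional mean restrictions alone.

*Table 1. Exponents for the Threshold Variable and the Coefficient Functions*

| $q$ | $s$ | $\Phi$ | Preliminary $\hat g$ | Corollary 1 | Ceiling from Proposition 1 |
|---|---|---|---|---|---|
| 6 | 2 | $\beta=2$ | 1/5 | 2/5 | not binding |
| 20 | 2 | $\beta=4$ | 1/12 | 1/3 | 2/7 |
| 20 | 2 | $\beta=6$ | 1/12 | 6/13 | 2/7 |
| 20 | 1 | quadratic | 1/22 | 1/2 | 1/6 |

## 4. CONCLUSION

A parametric threshold variable is not needed for the coefficient functions to escape the curse of dimensionality. In model (2) with independent errors, finite-dimensional coefficient functions are root-$n$ estimable in every dimension. For $1\le s\le\beta$, nonparametric ones have the one-dimensional rate exactly when $q\le s(2\beta-1)$.

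The results concern $\Phi$. They do not speed up the estimation of $g$ or of the full regression function. The tuning uses the constants in the conditions, the variance may grow quickly with $K$, and we make no efficiency claim. The exact logarithmic factor for $q>s(2\beta-1)$ is not determined here.

## APPENDIX: PROOFS

The letters $C$ and $c$ denote positive constants that depend only on the fixed quantities in the conditions and on $\tau$, $K$ and $L$. We write "w.h.p." for "with probability tending to one uniformly." A variable indexed by $t$ is called *predictable* if it is $\mathcal F_{t-2}$-measurable.

By (C1), $e_t$ and $\varepsilon_t$ are independent, and the pair is independent of $\mathcal F_{t-2}$. The quantities $1(t\in\mathcal T)$, $\hat U_t$ and $\hat M(S_t)$ are predictable for $t\ge n/2+2$. Put $\varrho=n^{-\tau}$ and $\iota=(\log n/n)^{1/2}$, so that $\iota\le\varrho$ for large $n$. A functional $\lambda$ is identified with the vector $(\lambda(x^i))_{i\le L+K}$.

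### Lemma A.1

*Fix $K$ and $C_0$. There is $L_0=L_0(B,K,C_0)$ with the following property. For each $L\ge L_0$ there is $c>0$ such that (5) is solvable whenever $|\gamma|\le C_0$ and $|\lambda-\lambda_0|\le c$. On this set the coefficients of the $b_{jk}$ are bounded and Lipschitz in $(\gamma,\lambda)$, uniformly over the laws allowed by (C1).*

**Proof.** Fix $k\ge1$, $\gamma_1$ and the law of $e=e_t$. We first show that the $K+2$ functionals

$$b\mapsto\lambda_0(b),\qquad b\mapsto\lambda_0\big[\{(x+\gamma_1)^kb\}^{(i)}\big],\quad 0\le i\le K,\tag{A.1}$$

are linearly independent on the space of all polynomials.

Suppose that $a\lambda_0(b)=\sum_ia_i\lambda_0[\{(x+\gamma_1)^kb\}^{(i)}]$ for every polynomial $b$. Put $v=e+\gamma_1$, $\mu(z)=E\exp(zv)$ and $A(z)=\sum_ia_iz^i$. Apply the relation to the Taylor polynomials of $x\mapsto\exp\{z(x+\gamma_1)\}$. By dominated convergence,

$$a\,\mu(z)=(A\mu)^{(k)}(z),\qquad z\in\mathbb C.$$

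If $A$ is a nonzero constant, then $E\{(a-Av^k)\exp(zv)\}=0$ for all $z$. Hence $Av^k=a$ almost surely, which is impossible because $v$ has a density.

If $A$ is not constant, put $f=A\mu$. For large real $|z|$ we have $f^{(k)}=(a/A)f$. Given $\epsilon>0$, we also have $|a/A(z)|\le\epsilon^k$ for large $|z|$. There the vector $Y=(f,f'/\epsilon,\ldots,f^{(k-1)}/\epsilon^{k-1})$ satisfies $|Y'|\le\epsilon|Y|$. Gronwall's inequality gives $\mu(z)\le C_\epsilon\exp(\epsilon|z|)$ on the real line. Since $\epsilon$ is arbitrary, $v=0$ almost surely, again a contradiction.

Thus $A=0$, and then $a=0$. So the functionals (A.1) are independent on the polynomials of some finite degree. This property persists when the degree is increased, and under small changes of $\gamma_1$ and of the moments.

The laws allowed by (C1) form a weakly compact set on which every moment is continuous. Hence one $L_0$ serves for all these laws, all $|\gamma_1|\le C_0$ and all $k\le K$. For fixed $L\ge L_0$, compactness also bounds the smallest singular value of the matrix of (A.1) away from zero, and such a bound persists for $|\lambda-\lambda_0|\le c$. The Moore–Penrose inverse is therefore a bounded Lipschitz right inverse. By (6), induction on $k$ completes the proof. ∎

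### Lemma A.2

*(a) Let $\omega_t=e_t^i\varepsilon_t^j-E(e_t^i\varepsilon_t^j)$ for fixed $i$ and $j$. Let $a_t(\vartheta)$ be predictable, bounded by $C$, and Lipschitz with constant $n^C$ in $\vartheta$, which ranges over a bounded set of fixed dimension. Then w.h.p., for all $\vartheta$,*

$$\Big|\sum_{t\le n}a_t(\vartheta)\omega_t\Big|\le C\Big\{\log n\sum_{t\le n}a_t(\vartheta)^2\Big\}^{1/2}+(\log n)^C .$$

*(b) Consider at most $n^C$ deterministic functions $f$ with $|f|\le C$ and $Ef(S_t)^2\le Cv_n$, where $nv_n\ge n^c$. For a given block of consecutive times in $[1,n]$, w.h.p. all the sums $\sum_t\{f(S_t)-Ef(S_t)\}$ are at most $(nv_n)^{2/3}$ in absolute value.*

**Proof.** (a) W.h.p., all $|e_t|$ and $|\varepsilon_t|$ are at most $\log n$. Truncate $\omega_t$ accordingly and recenter it; the change in its mean is $o(1/n)$. Along even $t$, and along odd $t$, the summands are now martingale differences. They are bounded by $b_n=(\log n)^C$ and have conditional variances at most $Ca_t(\vartheta)^2$.

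By Freedman's (1975) inequality, the probability that such a sum exceeds $x$ in absolute value, while its total conditional variance is at most $v$, is at most $2\exp\{-x^2/(2v+2b_nx)\}$. Take a union bound over $v=1,2,4,\ldots$ up to $Cn$ and over a polynomially fine net of $\vartheta$. The Lipschitz bound extends the result to all $\vartheta$.

(b) For bounded, geometrically strongly mixing variables, Theorem 2 of Merlevède, Peligrad, and Rio (2009) bounds the probability of a deviation $x$ by $\exp\{-cx^2/(n\sigma^2+1+x\log^2n)\}$. Here $\sigma^2$ is the sum of the absolute autocovariances. The covariance at lag $l$ is at most $C\min\{v_n,\alpha(l)\}$, so $\sigma^2\le Cv_n\log n$. Take $x=(nv_n)^{2/3}$ and use a union bound. ∎

All candidates $P$ in Section 2 have derivatives up to order $K+1$ bounded by $C$ on $\mathcal U$. In particular $|\gamma_t|\le C_0$ for a constant $C_0$, which determines $L_0$. For $t\in\mathcal T$, put $\eta_t=U_t-\hat U_t$ and $\zeta_t=M(S_t)-\hat M(S_t)$, so that $\hat e_t=e_t+\zeta_t$. Taylor expansion of $P$ about $\hat U_t$ gives

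$$R_t=\varepsilon_t+W(\eta_t,\hat e_t)+D_t,\qquad D_t=\{\Phi(U_t)-P(U_t)\}^TX_t+O(|\eta_t|^{K+1}).\tag{A.2}$$

Here $W$ is formed with $\gamma_t$, and $D_t$ is predictable and bounded.

Thus, for a fixed $\lambda$ near $\lambda_0$ in place of $\hat\lambda$, the function $\rho_{tj}$ is a polynomial in $(e_t,\varepsilon_t)$ of fixed degree, with bounded predictable coefficients. Let $\bar\rho_{tj}$ be obtained by integrating out $(e_t,\varepsilon_t)$ with $\lambda$ fixed, and then setting $\lambda=\hat\lambda$. Let $\bar F$ be (8) with $\bar\rho_{tj}$ in place of $\rho_{tj}$. Define $\kappa_{ti}$ by

$$\sum_{i\ge0}\kappa_{ti}\frac{z^i}{i!}=\exp\Big\{D_tz+\sum_{i=2}^K(\nu_{0i}-\nu_i)\frac{z^i}{i!}\Big\}.\tag{A.3}$$

In particular, $\kappa_{t0}=1$ and $\kappa_{t1}=D_t$.

### Lemma A.3

*Under the assumptions of Theorem 1 or Theorem 2, w.h.p. $|\hat\lambda-\lambda_0|\le C\varrho$ and, for all $t\in\mathcal T$, all candidates $(P,\nu)$ and all $j\le K$,*

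$$|\bar\rho_{tj}-\kappa_{tj}|\le C\{\varrho(|D_t|+|\nu-\nu_0|)+\varrho\iota+\varrho^{K+1}\}.\tag{A.4}$$

**Proof.** Work on the event (4). By Lemma A.2(b), $|\mathcal T|\ge cn$ w.h.p. Apply Lemma A.2(a) to the powers of $e_t+\zeta_t$. W.h.p., for all polynomials $b$ of degree at most $L+K$ with coefficients bounded by $C$,

$$\hat\lambda(b)=|\mathcal T|^{-1}\sum_{t\in\mathcal T}\lambda_0\{b(\cdot+\zeta_t)\}+O(\iota).\tag{A.5}$$

This proves the first claim, so Lemma A.1 applies to $\hat\lambda$.

The generating functions show that, for fixed $w$ and $k\le K$, the mean of $H_k(\varepsilon_t+w+D_t;\nu)$ over $\varepsilon_t$ is $\sum_{i\le k}\binom ki\kappa_{ti}w^{k-i}$. Write $W_t=W(\eta_t,\hat e_t)$, and let $E_e$ denote integration over $e_t$. Then

$$\bar\rho_{tj}=\sum_{k=1}^KE_e\{b_{jk}(\hat e_t)W_t^k\}+\sum_{i=1}^K\kappa_{ti}\sum_{k=i}^K\binom kiE_e\{b_{jk}(\hat e_t)W_t^{k-i}\}.\tag{A.6}$$

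Consider the second part of (A.6). The terms with $k>i$ contain a factor $\eta_t$ and are $O(\varrho)$. The term with $k=i$ is

$$E_eb_{ji}(\hat e_t)=\hat\lambda(b_{ji})+O(\varrho)=1(i=j)+O(\varrho).$$

Since $|\kappa_{ti}|\le C(|D_t|+|\nu-\nu_0|)$ for $i\ge1$, this part equals $\kappa_{tj}+O\{\varrho(|D_t|+|\nu-\nu_0|)\}$.

The first part of (A.6) equals

$$\sum_{k=1}^K\eta_t^kG_k(\zeta_t)+O(\varrho^{K+1}),\qquad G_k(\zeta)=\lambda_0\{Q_{jk}(\cdot+\zeta)\}.$$

Keep $t$ fixed, so that $G_k$ is a fixed polynomial with bounded coefficients. By (5) and (A.5), for each $i\le K$ the average of $G_k^{(i)}$ over the points $\zeta_{t'}$, $t'\in\mathcal T$, is $O(\iota)$. These points lie in $[-\varrho,\varrho]$. With suprema taken over that interval, the mean value theorem gives

$$\sup|G_k^{(i)}|\le C\iota+2\varrho\sup|G_k^{(i+1)}|,\qquad i=0,\ldots,K.$$

Since $\sup|G_k^{(K+1)}|\le C$, it follows that $\sup|G_k|\le C(\iota+\varrho^{K+1})$. The first part of (A.6) is therefore $O(\varrho\iota+\varrho^{K+1})$. ∎

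### Lemma A.4

*In the setting of Theorem 1, put $N=n$ and $r_n=\iota$. In the setting of Theorem 2, put $N=nh$ and $r_n=h^\beta+(\log n/N)^{1/2}$, and let $\theta_0^{[i]}=\Phi^{(i)}(u)h^i/i!$. Then w.h.p.*

$$|\hat\theta-\theta_0|+|\hat\nu-\nu_0|\le Cr_n ,$$

*simultaneously for all $u\in J_0$ in the second setting.*

**Proof.** Write $V_t=\Psi(U_t)^TX_t$ in both settings. Sums run over $\mathcal T$. We first show that w.h.p.

$$cN\le\sum w_t\le CN,\qquad \Big|\sum w_t\hat V_tV_t^Tv\Big|\ge cN|v|\quad\text{for all }v.\tag{A.7}$$

In the first setting this follows from (C5), Lemma A.2(b) and $|\hat V_t-V_t|\le C\varrho$.

In the second setting, take $C_1\ge4$. Then $w_t>0$ implies $|U_t-u|\le2h$, and $|U_t-u|\le h/2$ implies $w_t\ge1/4$. Lay a grid of intervals $I$ of length $h/2$ on $J$. Apply Lemma A.2(b), with $v_n=h$, to the indicator of $\{S_t\in\mathcal A,U_t\in I\}$ and to the entries of the corresponding Gram matrix of rescaled monomials. By (C6), w.h.p. each $I$ contains at most $Cnh$ of the $U_t$, and

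$$\sum_{U_t\in I}\{P(U_t)^TX_t\}^2\ge cn\int_I|P|^2$$

for all vector polynomials $P$ of degree less than $\beta$.

Each interval $[u-h/2,u+h/2]$ contains a grid interval. By equivalence of norms on polynomials, $\sum w_t(V_t^Tv)^2\ge cN|v|^2$, and the bounds on $\sum w_t$ follow. Finally, $|\hat V_t-V_t|\le C\delta_n/h\le C/C_1$ when $w_t>0$. So (A.7) holds if $C_1$ is large enough.

Next, the coefficients of the summands of $F$, viewed as polynomials in $(e_t,\varepsilon_t)$, are bounded by $Cw_t$. By Lemma A.1 they are Lipschitz in $(u,\theta,\nu,\lambda)$ with constant $n^C$. Lemma A.2(a) and (A.7) give, w.h.p.,

$$\sup|F-\bar F|\le C(N\log n)^{1/2}\le CNr_n.\tag{A.8}$$

By the choice of $K$, we have $\varrho\iota+\varrho^{K+1}=o(n^{-1/2})$. By (A.2), $D_t=V_t^T(\theta_0-\theta)+O(r_n)$ when $w_t>0$. Hence (A.4) and (A.8) give $|F(\theta_0,\nu_0)|\le CNr_n$. By minimality and (A.8), $|\bar F(\hat\theta,\hat\nu)|\le CNr_n$.

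Put $\Delta_1=|\hat\theta-\theta_0|$ and $\Delta_2=|\hat\nu-\nu_0|$. Since $\kappa_{t1}=D_t$, the first block of $\bar F$, together with (A.4) and (A.7), yields

$$\Delta_1\le Cr_n+C\varrho(\Delta_1+\Delta_2).$$

By (A.3), $(\kappa_{t2},\ldots,\kappa_{tK})=\mathsf B(\nu_0-\nu)+O(|D_t|)$, where $\mathsf B$ is the map from cumulants to moments when the first cumulant is zero. This map has a polynomial inverse that vanishes at zero, so $|v|\le C|\mathsf B(v)|$ on bounded sets. The remaining components of $\bar F$ therefore yield

$$\Delta_2\le Cr_n+C\Delta_1+C\varrho\Delta_2 .$$

Since $\varrho\to0$, the last two inequalities imply the lemma. ∎

### Lemma A.5

*Suppose that (C1)–(C4) hold, together with either (C5), or (C6) and $s\le\beta$. Then there are estimates for which (4) holds w.h.p., with $\delta_n=C(\log n/n)^{s/(2s+q)}$ and some $\tau=\tau(s,q,d)>0$.*

**Proof.** Use only the times $t\le n/2$ with $S_t\in\mathcal A$.

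Let $\hat M$ be the average of $x_t$ on each cube of a partition of $\mathcal A$ with side of order $n^{-1/(2d)}$. By Lemma A.2(b), w.h.p. each cube contains of order $n^{1/2}$ observations. By Lemma A.2(a), the error is at most $C\{n^{-\min(s,1)/(2d)}+n^{-1/4}(\log n)^{1/2}\}$.

For $\hat g$, partition $[-1,1]^q$ into cubes of side $\ell\asymp(\log n/n)^{1/(2s+q)}$. On each cube, fit $f_t=\pi_0(Z_t)x_t+\pi(Z_t)^TX_t$ to $y_t$ by least squares. Here $\pi_0$ and $\pi$ are polynomials of degree less than $s$ whose coefficients, about the center of the cube, lie in $[-C,C]\cap n^{-1}\mathbb Z$. Let $\hat g$ be the fitted $\pi_0$. There are at most $n^C$ pairs of a cube and a candidate. Both $g$ and $\Phi\circ g$ have bounded Hölder norms of order $s$, so on each cube some candidate $(\pi_0^*,\pi^*)$ approximates them within $C\ell^s$.

Fix a cube and a candidate. For times in the cube,

$$f_t-(y_t-\varepsilon_t)=a_te_t+a_t',\qquad a_t=(\pi_0-g)(Z_t),$$

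where $a_t$ and $a'_t$ are bounded and predictable. Set them to zero at other times. The excess loss

$$T_t=(a_te_t+a_t')^2-2(a_te_t+a_t')\varepsilon_t$$

has conditional mean $v_t=a_t^2\operatorname{var}(e_t)+a_t'^2$. The bound on the density gives $\operatorname{var}(e_t)\ge c$. So $T_t-v_t$ has conditional subexponential norm at most $Cv_t^{1/2}\le C$. For a small constant $c>0$, it follows that

$$E[\exp\{\pm c(T_t-v_t)\}\mid\mathcal F_{t-2}]\le\exp(cv_t/2).$$

Apply Markov's inequality to the resulting supermartingales along even and odd times, and take a union bound. W.h.p., for all cubes and candidates,

$$\Big|\sum(T_t-v_t)\Big|\le\tfrac12\sum v_t+C\log n .$$

By Lemma A.2(b) and (C3), w.h.p. each cube contains at most $Cn\ell^q$ observations, and $\sum f(Z_t)^2\ge cn\ell^q\sup f^2$ on it for all polynomials $f$ of degree less than $s$. Comparing the fitted candidate with $(\pi_0^*,\pi^*)$ gives

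$$\sum v_t\le C(n\ell^{q+2s}+\log n)\le C\log n .$$

Hence $\sum(\hat g-\pi_0^*)^2(Z_t)\le C\log n$, and so $\sup|\hat g-g|\le C\ell^s$. Projecting $\hat g$ onto $\mathcal U$ and $\hat M$ onto $[-B,B]$ does not increase their errors. ∎

### Proof of Theorem 1

Write $\vartheta=(\theta,\nu)$ and consider the ball $|\vartheta-\vartheta_0|\le n^{-1/2}\log n$. By Lemma A.4, it contains $\hat\vartheta$ w.h.p. Let

$$F_t^0=1(S_t\in\mathcal A)\,(V_t^T\rho_{t1}^0,\ \rho^0_{t2},\ldots,\rho^0_{tK})^T,\qquad F^0=\sum_{n/2+2\le t\le n}F^0_t .$$

Since $EH_k(\varepsilon_t;\nu_0)=0$ for $1\le k\le K$, we have $E(F_t^0\mid\mathcal F_{t-1})=0$. Thus $F^0=O_p(n^{1/2})$ uniformly.

On the ball, the coefficients of the $t$th summand of $F$ differ from those of $F_t^0$ by $O(\varrho)$, by Lemmas A.1 and A.3. Lemma A.2(a), applied to these differences, gives w.h.p.

$$F-\bar F=F^0+O\{\varrho(n\log n)^{1/2}+(\log n)^C\}=F^0+o(n^{1/2}).$$

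By (A.2) and (A.3),

$$\kappa_{t1}=-V_t^T(\theta-\theta_0)+O(\varrho^{K+1}),\qquad \kappa_{tj}=-(\nu_j-\nu_{0j})+O(D_t^2+|\nu-\nu_0|^2)\quad(j\ge2).$$

By Lemma A.2(b), $\sum_{\mathcal T}\hat V_tV_t^T=m\Gamma+O(n^{2/3}+n\varrho)$ and $|\mathcal T|=m\Pr(S_t\in\mathcal A)+O(n^{2/3})$. Combining these with (A.4), we obtain w.h.p., uniformly on the ball,

$$F(\vartheta)=F^0-m\mathcal J(\vartheta-\vartheta_0)+o(n^{1/2}),\qquad \mathcal J=\operatorname{diag}\{\Gamma,\ \Pr(S_t\in\mathcal A)I_{K-1}\}.\tag{A.9}$$

The point $\vartheta_0+(m\mathcal J)^{-1}F^0$ lies in the ball w.h.p., and $F=o(n^{1/2})$ there. By minimality, $F(\hat\vartheta)=o(n^{1/2})$. Then (A.9) gives

$$\sqrt m\,(\hat\theta-\theta_0)=\Gamma^{-1}m^{-1/2}\sum_{t\in\mathcal T}V_t\rho_{t1}^0+o_p(1)$$

uniformly, which proves the rate. For a fixed model, the variables $1(S_t\in\mathcal A)V_t\rho^0_{t1}$ are stationary, ergodic, square-integrable martingale differences. The normal limit follows from Billingsley (1961).

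Given $S_t$, the variable $\rho_{t1}^0$ is a nonzero polynomial in $(e_t,\varepsilon_t)$, because $\lambda_0(b_{11})=1$ and the $H_k$ are linearly independent. The pair has a density, so $E\{(\rho_{t1}^0)^2\mid S_t\}>0$. Since $\Gamma$ is positive definite, so is $\Omega$.

Finally, w.h.p.,

$$|\rho_{t1}(\Psi\hat\theta,\hat\nu)-\rho^0_{t1}|\le C\varrho(1+|e_t|+|\varepsilon_t|)^C,\qquad|\hat V_t-V_t|\le C\varrho .$$

The ergodic theorem now gives the consistency of the two matrix estimates. ∎

### Proof of Theorem 2 and Corollary 1

Theorem 2 follows from Lemma A.4, because $\theta_0^{[0]}=\Phi(u)$. Corollary 1 follows from Theorems 1 and 2 and Lemma A.5. ∎

### Proof of Theorem 3

Write $\phi$ for $\Phi$. We use the models

$$y_t=g(Z_t)y_{t-1}+\phi(g(Z_t))+\varepsilon_t,\qquad Z_t=(y_{t-2},\ldots,y_{t-q-1}),$$

with $|g|\le3/4$ and $|\phi|\le1$ everywhere. The base model has $g_0(z)=\tanh(z_1)/2$ and $\phi=0$.

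The second term of the bound comes from two mixtures with nearly matching moments, in the spirit of Lepski, Nemirovski, and Spokoiny (1999). Here the mixture likelihood does not factor. We control it with the polymer expansion of statistical mechanics (Kotecký and Preiss 1986), and prove the form that we need.

*Step 1: the conditions and the initial law.* The chain $Y_t=(y_t,\ldots,y_{t-d-1})$ satisfies

$$E\{\mathsf V(Y_{t+1})\mid Y_t\}\le\tfrac78\mathsf V(Y_t)+2,\qquad \mathsf V(Y_t)=\sum_{i=0}^{d+1}8^{-i}|y_{t-i}|.$$

Its $(d+2)$-step transition density is at most 1, and is bounded below on compact sets uniformly in $(g,\phi)$. By Harris's theorem (Hairer and Mattingly 2011), there is a unique stationary law. The $l$-step law from $Y$ is within $C\{1+\mathsf V(Y)\}\exp(-cl)$ of it in total variation, with uniform constants. This gives (C1)–(C3).

Every $g$ used below is uniformly close to $g_0$, and $\partial g/\partial z_1$ lies between two positive constants on $[-1,1]^q$. A change of variable in $z_1$ then gives the design bounds in (C6).

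If $\sup|g-g_0|+\sup|\phi|\le\epsilon$, the laws of $l$ steps started at zero, under this model and the base model, have Kullback–Leibler divergence at most $Cl\epsilon^2$. So the stationary laws differ by at most $C\{\exp(-cl)+l^{1/2}\epsilon\}$ in total variation, for every $l$. In our constructions $\epsilon\to0$ uniformly. We may therefore give $Y_0$ the stationary law of the base model under every hypothesis, at a cost of $o(1)$ in all probabilities. We also reveal $Y_0$ to the estimator.

*Step 2: the first term.* Keep $g=g_0$ and put $h=(\log n/n)^{1/(2\beta+1)}$. Take of order $1/h$ smooth bumps $\phi_i$, of width $h$ and height $c_0h^\beta$, with disjoint supports in $J_0$. The density of $y_{t-2}$ is at most 1. So each model has divergence at most $Cc_0^2nh^{2\beta+1}=Cc_0^2\log n$ from the base model. For small $c_0$, Fano's inequality (Tsybakov 2009, chap. 2) gives the first term.

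*Step 3: two mixtures.* Now put

$$\ell=(n\log^3n)^{-1/(2s+q)},\quad\delta=c_0\ell^s,\quad\Lambda=(\log n)^{3/2},\quad h=\delta/\Lambda,\quad a_n=h^\beta .$$

Let $\chi\ge0$ be smooth and supported in $(-1,1)^q$, with $\sum_{j\in\mathbb Z^q}\chi(z-j)=1$. Let the $\xi_j$ be independent, with density proportional to $\exp(-\Lambda\xi^2/2)$ on $[-1,1]$. Define

$$G_\xi(z)=\sum_j\xi_j\chi(z/\ell-j),\qquad g_\xi=g_0+\delta G_\xi,\qquad\phi_a(u)=a\sin(u/h).$$

Since $s\ge1$, the gradient of $\delta G_\xi$ and its Hölder norm of order $s$ are at most $Cc_0$. For small $c_0$ and large $B$, all the models $(g_\xi,\phi_{\pm a_n})$ therefore belong to $\mathcal P$. Also

$$\sup_{J_0}|\phi_{a_n}-\phi_{-a_n}|=2a_n,\qquad a_n\ge cn^{-\beta s/(2s+q)}(\log n)^{-3\beta}.$$

It suffices to show that the two mixtures over $\xi$ have total variation distance tending to zero.

Put $\varepsilon_t^0=y_t-g_0(Z_t)y_{t-1}$, $\sigma_t=\sin\{g_\xi(Z_t)/h\}$ and $\Delta_t=\delta G_\xi(Z_t)y_{t-1}+a\sigma_t$. For each cell $\mathsf c$ of the grid $\ell\mathbb Z^q$, let

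$$T_{\mathsf c}(\xi,a)=\sum_{t:Z_t\in\mathsf c}(\Delta_t\varepsilon_t^0-\Delta_t^2/2).$$

This depends on $\xi$ only through the $2^q$ corners of $\mathsf c$. The likelihood ratio of the mixture to the base model is

$$\mathcal L(a)=E_\xi\exp\Big\{\sum_{\mathsf c}T_{\mathsf c}(\xi,a)\Big\},$$

which we regard as an entire function of $a$.

Let $\mathcal E$ be the event, determined by the data, on which

$$\max_t|y_t|\le C(\log n)^{1/2},\qquad \sup_{\mathsf c,\ \xi,\ |a|\le\delta}|T_{\mathsf c}(\xi,a)|\le C(\log n)^{-1/2}.\tag{A.10}$$

We claim that $\mathcal E$ holds w.h.p. under all our hypotheses. The first bound follows from $|y_t|\le\frac34|y_{t-1}|+1+|\varepsilon_t|$. It leaves only polynomially many cells to consider.

Given the past up to time $t-q-2$, the vector $Z_t$ has density at most 1. Chernoff's bound along residue classes modulo $q$ shows that w.h.p. each cell is visited at most $Cn\ell^q$ times.

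Write $\varepsilon_t^0=\varepsilon_t+\Delta_t^*$, where $\Delta_t^*$ is the value of $\Delta_t$ under the true hypothesis. The part of $T_{\mathsf c}$ not involving $\varepsilon_t$ is at most $Cn\ell^q\delta^2\log n\le C(\log n)^{-2}$. The rest is

$$\delta\sum G_\xi(Z_t)y_{t-1}\varepsilon_t+a\sum\sigma_t\varepsilon_t .$$

Both sums are martingales with conditionally Gaussian increments and total conditional variance at most $Cn\ell^q\log n$ on the preceding events. Apply the Gaussian martingale tail bound, with a union over the cells and over a polynomially fine net of the corner values. W.h.p. the display is at most $C\delta(n\ell^q)^{1/2}\log n\le C(\log n)^{-1/2}$. This proves the claim.

From now on the data are fixed in $\mathcal E$.

*Step 4: $\mathcal L$ has no zeros in $|a|\le\delta$.* Put $f_{\mathsf c}=\exp(T_{\mathsf c})-1$, so that $|f_{\mathsf c}|\le\epsilon_n\to0$. For a set $\mathcal B$ of visited cells, let $\mathcal L_{\mathcal B}=E_\xi\prod_{\mathsf c\in\mathcal B}(1+f_{\mathsf c})$. We show by induction on $|\mathcal B|$ that $\mathcal L_{\mathcal B}\ne0$ and

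$$|\mathcal L_{\mathcal B}/\mathcal L_{\mathcal B\setminus\mathsf c}-1|\le1/2\qquad\text{for all }\mathsf c\in\mathcal B.\tag{A.11}$$

Call two cells adjacent if they share a corner. For a set $\mathcal D$ of cells, let $\mathcal D^+$ consist of $\mathcal D$ and its neighbors, so that $|\mathcal D^+|\le3^q|\mathcal D|$. Expand the product over subsets of $\mathcal B$, and group the subsets that contain $\mathsf c$ by their connected component $\mathcal D$ containing $\mathsf c$. Independence of the $\xi_j$ gives

$$\mathcal L_{\mathcal B}=\mathcal L_{\mathcal B\setminus\mathsf c}+\sum_{\mathcal D}E_\xi\Big(\prod_{\mathsf c'\in\mathcal D}f_{\mathsf c'}\Big)\mathcal L_{\mathcal B\setminus\mathcal D^+}.$$

By the induction hypothesis, $|\mathcal L_{\mathcal B\setminus\mathcal D^+}|\le2^{3^q|\mathcal D|}|\mathcal L_{\mathcal B\setminus\mathsf c}|$. There are at most $9^{qk}$ connected sets of size $k$ containing $\mathsf c$, since each is traced by a walk of length less than $2k$. So the left side of (A.11) is at most $\sum_{k\ge1}(9^q2^{3^q}\epsilon_n)^k$, which is below $1/2$ for large $n$.

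At most $n$ cells are visited. Adding the principal logarithms of the ratios in (A.11), we obtain an analytic function $f(a)=\log\{\mathcal L(a)/\mathcal L(0)\}$ on $|a|\le\delta$ with $|f|\le2n$. By Cauchy's inequality, its $k$th Taylor coefficient is at most $2n\delta^{-k}$ in modulus.

*Step 5: the odd coefficients of low order are negligible.* Since $\beta>1$, we have $a_n/\delta\le\delta^{\beta-1}\le n^{-c}$. Fix an integer $k_0$ such that $n(a_n/\delta)^{k_0}\to0$. Let $E^*$ denote expectation under the posterior law of $\xi$ for $a=0$. Then

$$\frac{\mathcal L(a)}{\mathcal L(0)}=E^*\exp\Big[a\sum_t\sigma_t\{\varepsilon^0_t-\delta G_\xi(Z_t)y_{t-1}\}-\frac{a^2}2\sum_t\sigma_t^2\Big].$$

For $k\le k_0$, the coefficient of $a^k$ is a sum of at most $Cn^k$ terms $E^*\{\pi(\xi)\sigma_{t_1}\cdots\sigma_{t_k}\}$. Each $\pi$ is a polynomial of degree at most $k$ in boundedly many of the $\xi_j$, with coefficients at most $n^C$. In particular, the coefficient of $a^k$ is at most $n^C$.

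Let $k$ be odd, and expand the sines in exponentials. Each resulting term contains a factor $\exp(\mathrm i\sum_j\omega_j\xi_j)$, where

$$\omega_j=\Lambda\sum_{l=1}^k\pm\chi(Z_{t_l}/\ell-j).$$

The translates of $\chi$ sum to one, so $\sum_j\omega_j$ is an odd multiple of $\Lambda$. At most $2^qk$ of the $\omega_j$ are nonzero. Hence some $j$ has $c\Lambda\le|\omega_j|\le k_0\Lambda$.

Condition on all coordinates except this $\xi_j$. At $a=0$, the part of the log-likelihood that involves $\xi_j$ is quadratic in $\xi_j$. By (A.10), it is bounded by 1 on $[-1,1]$. The conditional posterior density is therefore proportional to $\exp(-\Lambda'\xi^2/2+\mu\xi)$ on $[-1,1]$, with $|\Lambda'-\Lambda|+|\mu|\le C$.

Integrate $\xi^l\exp(\mathrm i\omega_j\xi)$, $l\le k_0$, against this function. Over the whole line, the Gaussian integral is at most $C\exp\{-\omega_j^2/(2\Lambda')\}$ in modulus. The part outside $[-1,1]$ is at most $C\exp(-c\Lambda)$. The normalizing constant is at least $c\Lambda^{-1/2}$. It follows that the odd coefficients of $\mathcal L(a)/\mathcal L(0)$ up to order $k_0$ are at most $n^C\exp(-c\Lambda)$.

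The Taylor coefficients of $f$ are fixed polynomials in those of $\mathcal L(a)/\mathcal L(0)$. Every monomial in an odd coefficient of $f$ contains a factor of odd order. So the same bound holds for $f$, with a larger $C$. Together with Step 4,

$$|f(a_n)-f(-a_n)|\le n^C\exp(-c\Lambda)+4n\sum_{k>k_0}(a_n/\delta)^k\to0 .$$

Thus $\mathcal L(a_n)/\mathcal L(-a_n)\to1$ uniformly on $\mathcal E$. Both mixtures give $\mathcal E$ probability tending to one, so their total variation distance tends to zero. Every estimator therefore errs by at least $a_n$, with probability at least $1/2-o(1)$, under some hypothesis. Combining this with Step 2 proves the theorem. ∎

### Proof of Proposition 1

Let $S=Z$ be uniform on $[-1,1]^q$, and let $x$ be independent of $Z$ and uniform on $[-1,1]$. Given $(x,Z)$, let $y$ have density $(1+\mu y/12)/12$ on $[-6,6]$, where

$$\mu=g(Z)x+\theta_1+g(Z)^2 .$$

This density has mean $\mu$ and is affine in $\mu$. It is bounded away from zero because $|\mu|\le1$ for the models below.

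Let $\tilde\chi$ be smooth and supported in $(-1,1)^q$, with $\sum_j\tilde\chi(z-j)^2=1$. Put $\ell=n^{-2/(4s+q)}$ and $\delta=c_0\ell^s$, and let $g_0$ be as in the preceding proof. Compare the model $g=g_0$, $\theta_1=\delta^2$ with the mixture of the models

$$g=g_0+\delta\sum_j\xi_j\tilde\chi(\cdot/\ell-j),\qquad\theta_1=0,$$

where the $\xi_j$ are independent random signs. For small $c_0$, all these models satisfy the stated conditions. The difference $\Delta_\xi$ between the two regression functions satisfies $|\Delta_\xi|\le C\delta$ and $E_\xi\Delta_\xi=0$ at every $(x,Z)$.

Let $\xi'$ be an independent copy of $\xi$. One plus the chi-squared divergence of the mixture from the first model equals

$$E_{\xi,\xi'}(1+\langle\Delta_\xi,\Delta_{\xi'}\rangle)^n\le E_{\xi,\xi'}\exp(n\langle\Delta_\xi,\Delta_{\xi'}\rangle),$$

where the inner product is an integral over $(x,Z)$ with a fixed bounded weight.

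Split this integral over the $O(\ell^{-q})$ grid cells. Each piece has mean zero, is at most $C\delta^2\ell^q$ in absolute value, and depends only on the signs at the corners of its cell. The cells fall into $2^q$ parity classes, and within a class the pieces are independent. The inequalities of Hölder and Hoeffding bound the display by $\exp(Cn^2\delta^4\ell^q)=\exp(Cc_0^4)$.

For small $c_0$, the total variation distance is therefore at most $1/2$. The two values of $\Phi(0)$ differ by $\delta^2=c_0^2n^{-4s/(4s+q)}$, which proves the proposition. ∎
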